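# THE PROBABILITY THAT GLOBAL ROBUSTNESS FAILS IN MISSPECIFIED BAYESIAN MODELS

Claude

*Autonomous unpublished manuscript*

Abraham and Cadre obtained rates for three measures of posterior robustness when a possibly misspecified model has a single best-fitting parameter. We ask how much of this can survive when the best fit is not unique. We consider identifiable models with Lipschitz log-densities on a compact subset of $\mathbb R^k$, a data law equivalent to those of the model, a prior with enough mass near the best fits, and a suitable class of smooth estimation losses. After $n$ observations, each measure exceeds a small fixed tolerance with probability at least of order $n^{-j/2}$. Here $j$ is the least dimension of a nontrivial face of the closed convex hull of the best-fitting log-densities, and we prove that $1\le j\le k$. Under an exponential moment condition and quadratic growth of the Kullback–Leibler divergence away from the best fits, the probability is at most of order $(\log n)^{j-1}n^{-j/2}$. Both bounds are attained for every $j$.

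**1. Introduction.** A decision maker who can only specify a class of losses, or of priors, hopes that enough data will make the choice within the class unimportant. Abraham and Cadre (2004) quantified this hope for three measures: the size of the set of Bayes actions, the largest posterior regret, and the range of the posterior expected loss. For smooth estimation losses they found the orders $o_P(n^{-1/2})$, $o_P(n^{-1})$ and $O_P(n^{-1})$. They allow the model to be wrong, but assume that the posterior concentrates at one point.

A wrong model may have many best fits. We study how far their conclusions can be extended to this case. In particular, we ask how many observations are needed to reach a given robustness *with a given confidence*.

Let $T\subset\mathbb R^k$ be the set of best fits. Under the conditions of Sections 3 and 6, the probability that a robustness measure exceeds a small tolerance is exponentially small if $T$ is a point. Otherwise it equals, up to a logarithmic factor, one of

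$$n^{-1/2},\quad n^{-1},\quad n^{-3/2},\quad\ldots,\quad n^{-k/2}.$$

The exponent is determined by the convex geometry of the best-fitting log-densities. Under these conditions no other power occurs, and nothing lies between $n^{-k/2}$ and exponential decay.

Berk (1966) proved that the posterior approaches $T$ and showed that it need not converge. Bunke and Milhaud (1998) studied Bayes estimates in incorrect models. Rates of approach to a set of best fits were given by Kleijn and van der Vaart (2006) and by Fudenberg, Lanzani and Strack (2023). Robustness depends on something else, namely how the mass is spread *along* $T$. For finitely many equally good fits, the posterior typically picks one at random; see Yang and Zhu (2018) and Huggins and Miller (2023). Nagayasu and Watanabe (2020) computed the resulting $\sqrt n$ term in the marginal log-likelihood. For a two-point parameter set, the order $n^{-1/2}$ above reflects the local limit theorem. For eigenvectors, the orders $n^{-1}$ and $n^{-3/2}$ correspond to the codimension count of von Neumann and Wigner (1929). We know of no published lower bound, or determination of the exponent, for a general set $T$. We do not assume that $T$ is a manifold, or that the model lies in an exponential family.

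Section 2 contains two examples, and Section 3 gives the assumptions and defines the index $j$. Section 4 shows that $j\le k$. Section 5 proves the lower bounds, which cover all upper tail averages of the measures. Section 6 proves the matching upper bound on the probability of failure. Section 7 examines the assumptions, and Section 8 contains the lemmas.

**2. Examples.** Write $V_n$ for the trace of the posterior covariance matrix. For the classes of losses considered here, the three measures are comparable to $V_n$, $V_n^2$ and $V_n$ (Proposition 3.1). Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

2.1. *A sphere of best fits.* Let $\Theta=\{\sigma\in\mathbb R^k:|\sigma|\le2\}$. The model is $N((\sigma,|\sigma|^2),I_{k+1})$ and the data come from $N((0,3/2),I_{k+1})$. Up to an additive constant, the log-likelihood is

$$F(\sigma)=S\cdot\sigma+Y(|\sigma|^2-1)-\tfrac n2(|\sigma|^2-1)^2,\qquad (S,Y)\sim N(0,nI_{k+1}).$$

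The best fits form the unit sphere.

Take first the uniform prior $\pi$. Suppose that $|S|,|Y|\le n^{2/3}$, which fails with probability at most $Ce^{-cn^{1/3}}$, and put $\omega=S/|S|$. Since $F$ is $Cn$-Lipschitz, $\int e^F d\pi\ge cn^{-k}e^{F(\omega)}$. If $t=\bigl||\sigma|^2-1\bigr|\ge8n^{-1/3}$, then

$$F(\sigma)-F(\omega)\le2n^{2/3}t-nt^2/2\le-16n^{1/3}.$$

Hence $|\sigma|$ is within $8n^{-1/3}$ of 1, except on a set of posterior mass at most $Cn^ke^{-16n^{1/3}}$.

Given $|\sigma|=\rho\ge1/2$, the direction of $\sigma$ has the von Mises–Fisher law with parameter $\rho S$. Its mean squared distance to $\omega$ is at most $C/(1+|S|)$, and at most $4e^{-|S|}$ when $k=1$. So $V_n\le C/(1+|S|)$, and also $V_n\le C(n^{-2/3}+e^{-|S|})$ when $k=1$. Since $V_n\le4$ always, we obtain

$$(2.1)\qquad P(V_n\ge t)\le C(t\sqrt n)^{-k}\quad(t>0),\qquad EV_n\le Cn^{-1/2}.$$

Now give prior mass $1/4$ to each of $(\pm1,0,\ldots,0)$ and spread the rest uniformly. Suppose that $|S_1|\le1$, $|S|\le\frac14\log n$ and $|Y|\le\sqrt n$. The uniform part contributes to $\int e^Fd\pi$ at most

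$$Ce^{2|S|}\int_\Theta\exp\{-\tfrac n2(|\sigma|^2-1-Y/n)^2\}\,d\sigma\le C.$$

Each atom contributes between $1/(4e)$ and $e/4$, so each has posterior mass at least $c$. Therefore, for small $\varepsilon$ and large $n$,

$$(2.2)\qquad P(V_n\ge\varepsilon)\ge c(\log n)^{k-1}n^{-k/2}.$$

2.2. *A principal direction.* Let $\Theta$ be the set of rank-one orthogonal projections of $\mathbb R^p$, with the uniform prior. Fit $N(0,I_p+\sigma)$ to data from $N(0,\Omega)$, where $\Omega$ is nonsingular. The log-density is $x^t\sigma x/4$ plus a term free of $\sigma$. The best fits are thus the projections onto lines in the top eigenspace of $\Omega$.

Suppose that this eigenspace has dimension at least two. Theorem 6.1 will show that robustness fails with probability $n^{-1+o(1)}$, whatever $p$ and the multiplicity are. For the same problem with complex Gaussian data the probability is $n^{-3/2+o(1)}$.

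**3. Preliminaries and notation.**

3.1. *The model.* Let $\Theta\subset\mathbb R^k$ be compact, with diameter $\Delta$. Let $h_\sigma$, $\sigma\in\Theta$, be positive probability densities with respect to a $\sigma$-finite measure $\mu$. The observations $X_1,X_2,\ldots$ are independent with law $Q$. We write $\nu g$ for $\int g\,d\nu$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_D$ for the supremum norm on a set $D$. The following three assumptions hold throughout.

A1. There is a finite measurable function $M$ with $QM^2<\infty$ such that $|\log h_\sigma(x)-\log h_\tau(x)|\le M(x)|\sigma-\tau|$ for all $x,\sigma,\tau$.

A2. Distinct parameters give distinct distributions, and $Q$ and $\mu$ have the same null sets.

The set $T$ of best fits consists of the maximizers of $\sigma\mapsto Q\log(h_\sigma/h_{\sigma_0})$, for any fixed $\sigma_0$. It is nonempty and compact.

A3. The prior $\pi$ satisfies $\pi\{\sigma:|\sigma-\tau|\le\rho\}\ge c\rho^k$ for all $\tau\in T$ and $0<\rho\le1$.

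Fix $\theta\in T$ and put

$$f_\sigma=\log(h_\sigma/h_\theta),\qquad K(\sigma)=-Qf_\sigma,\qquad F_n(\sigma)=\sum_{i=1}^nf_\sigma(X_i).$$

Then $K\ge0$ and $T=\{K=0\}$. The posterior $\pi_n$ is proportional to $e^{F_n}\pi$. For a probability $\nu$ on $\Theta$, let $m(\nu)$ be its mean and let $V(\nu)=\int|\sigma-m(\nu)|^2\nu(d\sigma)$. Thus $V_n=V(\pi_n)$.

3.2. *The class of loss functions.* Let $O\supset\Theta$ be bounded, open and convex. Let $\mathcal L$ be a class of $C^3$ losses $l:O\times\mathbb R^k\to[0,\infty)$. The convenient loss is $l_0(\sigma,d)=\frac12|d-\sigma|^2$. As in Abraham and Cadre (2004), $D_{01}l$ and $D_{02}l$ denote the gradient and Hessian in $d$. We assume the following throughout.

1a. There is $\kappa\ge1$ such that, for every $l\in\mathcal L$, we have $l(\sigma,\sigma)=0$, the eigenvalues of $D_{02}l$ lie in $[1/\kappa,\kappa]$, and the second $\sigma$-derivatives of $D_{01}l$ are bounded by $\kappa$ on $O\times O$.

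1b. For some $\gamma>0$, the class contains $l_0$, $(1+\gamma)l_0$ and $(1+\gamma\sigma_i)l_0$ for $i=1,\ldots,k$.

The last $k$ losses represent small linear changes of the prior, as in Example 4.1 of that paper. Let $l^n(d)=\int l(\sigma,d)\pi_n(d\sigma)$, with minimizer $d_l^n$, and let $d_0^n=m(\pi_n)$. The three measures are

$$\operatorname{dia}_n=\operatorname{diam}\{d_l^n:l\in\mathcal L\},\qquad \operatorname{reg}_n=\sup_{l\in\mathcal L}\,[l^n(d_0^n)-l^n(d_l^n)],$$

$$\operatorname{ran}_n=\sup_{l\in\mathcal L}l^n(d_0^n)-\inf_{l\in\mathcal L}l^n(d_0^n).$$

We write $\mathcal R_n$ for any one of them. The next statement is proved in Section 8.3. It rests on the familiar relation between sensitivity and posterior covariance [see Gustafson (1996)].

PROPOSITION 3.1. *For every $n$ and every sample, $\operatorname{dia}_n$, $\operatorname{reg}_n^{1/2}$ and $\operatorname{ran}_n$ all lie between $cV_n$ and $CV_n$.*

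3.3. *The index.* For a probability $\xi$ on $T$, put $f_\xi=\int f_\tau\,\xi(d\tau)$. These functions form a compact convex set $\mathcal C$ in the space $L^2_0(Q)$ of centered square integrable functions. It is the closed convex hull of $f(T)=\{f_\tau:\tau\in T\}$. A *face* of $\mathcal C$ is a convex subset that contains any segment of $\mathcal C$ as soon as it contains an interior point of that segment. The set $\mathcal C$ is itself a face.

DEFINITION. If $T$ has more than one point, the *index* $j$ is the least affine dimension of a face of $\mathcal C$ with more than one point.

By A2, the index depends only on the densities $h_\tau$, $\tau\in T$. If $T$ is finite, then $\mathcal C$ is a polytope and $j=1$.

EXAMPLES (continued). In both examples, $f_\tau$ is an injective affine function of $\tau\in T$. In Section 2.1, $\mathcal C$ is a $k$-dimensional ball, so $j=k$. In Section 2.2, $\mathcal C$ is a copy of the set of positive semidefinite matrices of trace one on the top eigenspace. Its faces correspond to subspaces [Barvinok (2002), Chapter II]. The smallest nontrivial faces correspond to planes, so $j=2$ in the real case and $j=3$ in the complex case.

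We need two spaces of affine functions. Let $\Psi$ be the space of bounded measurable functions $\psi$ such that $Q\psi=0$ and $M$ is bounded on $\{\psi\ne0\}$. Truncation shows that $\Psi$ is dense in $L_0^2(Q)$. Let $W_0$ be the space of Lipschitz functions

$$g(\sigma)=Q(\psi f_\sigma),\qquad\psi\in\Psi.$$

We also regard such a $g$ as the linear functional $y\mapsto Q(\psi y)$ on $L_0^2(Q)$.

Let $W$ be the closed subspace of $C(T)$ consisting of those $F$ for which $\xi F$ depends only on $f_\xi$. It contains the restrictions of the members of $W_0$. Each $F\in W$ defines a continuous affine function $f_\xi\mapsto\xi F$ on $\mathcal C$.

For a function $F$ that is continuous on $T$, and for $t\ge0$, put

$$\operatorname{Cap}(F,t)=\{\tau\in T:F(\tau)\ge\max\nolimits_TF-t\}.$$

A *cap* is a set of this form with $F\in W$. An *$i$-gauge* is a triple $(g,b,\delta)$ with $g\in W_0^i$, $b\in\mathbb R^i$ and $\delta>0$. A compact set $D\subset T$ *fills* the gauge if

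$$\max_{\tau\in D}u\cdot(g(\tau)-b)\ge\delta|u|\qquad\text{for all }u\in\mathbb R^i.$$

This means that the convex hull of $g(D)$ contains the ball with center $b$ and radius $\delta$.

**4. The range of the index.** The set $\mathcal C$ is often infinite-dimensional, so it is not evident that $j$ is finite.

THEOREM 4.1. *If $T$ has more than one point, then $1\le j\le k$.*

Every value in this range occurs, since the example of Section 2.1 in dimension $j$ can be embedded in $\mathbb R^k$. The proof uses the principle that high-dimensional ties occur only in high codimension, which goes back to Anderson and Klee (1952) and Zajíček (1979). The Borsuk–Ulam theorem was used to obstruct a different kind of statistical stability by Chase, Chornomaz, Moran and Yehudayoff (2024).

PROOF OF THEOREM 4.1. Since $\tau\mapsto f_\tau$ is injective, $j\ge1$. Suppose that $k<j\le\infty$. By Lemma 8.2, there is a countable family of $(k+1)$-gauges such that every cap with more than one point fills one of them. The set $T$ is itself a cap. After rescaling, it fills a $(k+1)$-gauge $(\bar g,\bar b,1)$.

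Let $\mathbb S^k$ be the unit sphere of $\mathbb R^{k+1}$. For a gauge $(g,b,\delta)$ in the family, let $\mathcal N$ be the set of $F\in W$ such that $\operatorname{Cap}(F+v\cdot\bar g,0)$ fills it for some $v\in\mathbb S^k$. Limits of maximizers are maximizers and $\mathbb S^k$ is compact, so $\mathcal N$ is closed.

Fix $F\in W$. Suppose that $F+u\cdot g$ and $F+u'\cdot g$ belong to $\mathcal N$, with associated points $v$ and $v'$. Lemma 8.3 gives

$$\delta|u-u'|\le\|(v-v')\cdot\bar g\|_T\le C|v-v'|.$$

Thus $\{u\in\mathbb R^{k+1}:F+u\cdot g\in\mathcal N\}$ is a Lipschitz image of a subset of $\mathbb S^k$, and has Lebesgue measure zero. Hence $\mathcal N$ has empty interior.

By Baire's theorem, some $F\in W$ with $\|F\|_T<1/2$ lies in none of the sets $\mathcal N$. For every $v\in\mathbb S^k$, the function $F+v\cdot\bar g$ then has a unique maximizer $\tau(v)$ on $T$. The map $\tau:\mathbb S^k\to\mathbb R^k$ is continuous. By the Borsuk–Ulam theorem, $\tau(v)=\tau(-v)$ for some $v$. It follows that

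$$2F(\tau(v))=\max_T(F+v\cdot\bar g)+\max_T(F-v\cdot\bar g)\ge2-2\|F\|_T,$$

which contradicts $\|F\|_T<1/2$. □

**5. Lower bounds.** Let $V_n^*$ be the decreasing rearrangement of $V_n$ on $(0,1)$. The average of $V_n$ over the worst fraction $\alpha$ of samples is

$$\overline V_n(\alpha)=\frac1\alpha\int_0^\alpha V_n^*(t)\,dt.$$

It is nonincreasing in $\alpha$, and $E[V_n;A]\le\alpha\overline V_n(\alpha)$ for every event $A$ with $P(A)\le\alpha$.

THEOREM 5.1. *Suppose that $T$ has more than one point. Then, for all large $n$ and all $\alpha\in(0,1]$,*

$$\overline V_n(\alpha)\ge c\min\{1,\ \alpha^{-1/j}n^{-1/2}\}.$$

COROLLARY 5.1. *Under the same assumption, there is $\varepsilon_0>0$ such that, for all large $n$:*

(i) *$P(\mathcal R_n\ge\varepsilon_0)\ge cn^{-j/2}\ge cn^{-k/2}$.*

(ii) *$E\operatorname{dia}_n\ge cn^{-1/2}$ and $E\operatorname{ran}_n\ge cn^{-1/2}$.*

(iii) *$E\operatorname{reg}_n$ is at least $cn^{-1/2}$ if $j=1$, at least $c(\log n)/n$ if $j=2$, and at least $c/n$ if $j\ge3$.*

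Thus, when the best fit is not unique, none of the three orders recalled in the Introduction holds in expectation. For $k\le2$, the expected regret cannot even be $O(1/n)$. The lower bounds pass to any larger class of losses, because the measures increase with the class.

EXAMPLE OF SECTION 2.1 (continued). Take the uniform prior. Then (2.1) gives $\overline V_n(\alpha)\le C\min\{1,\alpha^{-1/k}n^{-1/2}\}$, by the tail bound when $k\ge2$ and by the bound on the mean when $k=1$. Also $V_n^*\le\overline V_n$. Hence, for every $j$, one model attains the order in the theorem simultaneously at all levels $\alpha$, and attains all the orders in the corollary.

PROOF OF THEOREM 5.1. Take $g_0\in W_0$, $g\in W_0^j$, $\rho$ and $\delta$ from Lemma 8.4. Apply Lemma 8.5 to $(g_0,g)$, with $r=j+1$, and write $z=(z_0,y)\in\mathbb Z\times\mathbb Z^j$. Let $\nu_z$ be the probability proportional to $e^{L_z}\pi$. Then $V_n$ has the law of $V(\nu_Z)$. Put

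$$H_z=-nK+\lambda(z_0g_0+y\cdot g).$$

By Lemma 8.5(b) and (c), there is a constant $A$ such that, for large $n$, the event

$$G=G_0\cap\{\max\nolimits_z\|L_z-H_z\|_\Theta\le A\sqrt n\}\in\mathcal E$$

has probability at least $1/2$. We work on $G$. The functions $H_z$ are $Cn$-Lipschitz, so (8.2) and (8.3) give, for large $n$,

$$(5.1)\qquad \nu_zH_z\ge\log\int e^{H_z}d\pi-2A\sqrt n\ge\max_TH_z-3A\sqrt n.$$

Set $A'=3A+2\lambda\sqrt j\,\|g\|_\Theta$ and $R=A'/(\lambda\delta)$. Fix integers $s\in[1,\sqrt n]$ and $z_0\in[R\sqrt n,2R\sqrt n]$. No constant below depends on $s$ or $z_0$.

STEP 1. *An average of nearby posteriors is spread out.* Let $U$ be uniform on $[0,1)^j$. For $|u|\le\rho$, put $Y_u=\lfloor z_0u+sU\rfloor$, with integer parts taken coordinatewise. Let $\bar\nu_u$ be the average of $\nu_{(z_0,Y_u)}$ over $U$. It depends continuously on $u$.

The variable $Y_u$ takes its values in the cube

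$$\Lambda_u=\lfloor z_0u\rfloor+\{0,\ldots,s\}^j,$$

whose points are within $\sqrt{jn}$ of $z_0u$. All the points $z$ involved therefore satisfy $|z|\le R'\sqrt n$ for a constant $R'$, and belong to $\mathcal Z$ for large $n$. Replacing $y$ by $z_0u$ in (5.1) and averaging, we get

$$n\,\bar\nu_uK+\lambda z_0\Bigl[\max_T(g_0+u\cdot g)-\bar\nu_u(g_0+u\cdot g)\Bigr]\le A'\sqrt n.$$

Since $K\ge0$, the bracket is at most $\delta$. The bracket is also bounded below, so $\bar\nu_uK\le Cn^{-1/2}\le\delta$ for large $n$. By Lemma 8.4, there is $u$ with $V(\bar\nu_u)\ge\delta$.

STEP 2. *The individual variances have a large sum.* Write $m(y)$ and $v(y)$ for $m(\nu_{(z_0,y)})$ and $V(\nu_{(z_0,y)})$. Let $y,y'$ be neighbors, and let $\nu,\nu'$ be the associated posteriors. By Lemma 8.5(a), $\nu'$ is proportional to $e^\phi\nu$, where $\phi$ is $2\beta$-Lipschitz and $\min\phi=0$. Hence

$$(5.2)\qquad |m(y')-m(y)|=\frac{\bigl|\iint(e^{\phi(\sigma)}-e^{\phi(\tau)})(\sigma-\tau)\,\nu(d\sigma)\nu(d\tau)\bigr|}{2\,\nu e^\phi}\le Cv(y).$$

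Let $Y,Y'$ be independent copies of $Y_u$. Their coordinates are independent and take each value with probability at most $1/s$. Pass from $Y$ to $Y'$ by changing one coordinate at a time. Each change takes place along a given line of $\Lambda_u$ with probability at most $s^{1-j}$. By (5.2), it moves $m$ by at most $C$ times the sum of $v$ over that line. Averaging over $Y$ and $Y'$ only, we find

$$\delta\le V(\bar\nu_u)=Ev(Y)+\tfrac12E|m(Y)-m(Y')|^2\le Ev(Y)+\tfrac\Delta2E|m(Y)-m(Y')|\le Cs^{1-j}\sum_{y\in\Lambda_u}v(y).$$

STEP 3. *The sample falls in the cube.* By Step 2, for each $z_0$ there is a translate of $\{0,\ldots,s\}^j$ on which $|(z_0,y)|\le R'\sqrt n$ and $\sum v(y)\ge cs^{j-1}$. Let $\Lambda(z_0)$ be the first such translate in lexicographic order. This choice is $\mathcal E$-measurable. Define

$$A_s=G\cap\{R\sqrt n\le Z_0\le2R\sqrt n,\ (Z_1,\ldots,Z_j)\in\Lambda(Z_0)\}.$$

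Given $\mathcal E$, each of these values of $Z$ has probability of exact order $n^{-(j+1)/2}$, by Lemma 8.5(b). So, for some $C_1\ge1$,

$$P(A_s)\le C_1s^jn^{-j/2},\qquad E[V(\nu_Z);A_s]\ge cs^{j-1}n^{-j/2}.$$

If $C_1n^{-j/2}\le\alpha\le1$, choose $s=\lfloor\sqrt n(\alpha/C_1)^{1/j}\rfloor$. Then $P(A_s)\le\alpha$, and hence $\alpha\overline V_n(\alpha)\ge c\alpha^{1-1/j}n^{-1/2}$. For smaller $\alpha$ the result follows by monotonicity. □

PROOF OF COROLLARY 5.1. By Proposition 3.1 it suffices to treat $V_n$. With $\alpha=n^{-j/2}$ and the constant $c$ of the theorem,

$$c\le\overline V_n(\alpha)\le c/2+\Delta^2P(V_n\ge c/2)/\alpha.$$

Together with Theorem 4.1, this proves (i). The choice $\alpha=1$ proves (ii). Finally, Hardy's inequality gives

$$EV_n^2\ge\frac14\int_0^1\overline V_n(\alpha)^2\,d\alpha\ge c\int_0^1\min\{1,\alpha^{-2/j}n^{-1}\}\,d\alpha,$$

and (iii) follows by integration. □

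**6. The exact exponent.** For upper bounds we use two further conditions.

2a. $Qe^{\eta M}<\infty$ for some $\eta>0$.

2b. There is $c_0>0$ such that $K(\sigma)\ge c_0\operatorname{dist}(\sigma,T)^2$ on $\Theta$.

Condition 2b is the analogue, for a set of best fits, of a nonsingular Hessian at a unique best fit.

THEOREM 6.1. *Assume* 2a.

(i) *If $T$ is a single point, then for every $\varepsilon>0$ we have $P(\mathcal R_n\ge\varepsilon)\le Ce^{-cn}$.*

(ii) *If $T$ has more than one point and* 2b *holds, then for every $\varepsilon\in(0,\varepsilon_0]$ and all large $n$,*

$$cn^{-j/2}\le P(\mathcal R_n\ge\varepsilon)\le C(\log n)^{j-1}n^{-j/2}.$$

*The constants may depend on $\varepsilon$.*

Part (i) is routine and is included for comparison. Let $N(\alpha)$ be the first sample size from which on $P(\mathcal R_n\ge\varepsilon)\le\alpha$. As $\alpha\to0$, we have $N(\alpha)=O(\log(1/\alpha))$ in case (i), and

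$$N(\alpha)=\alpha^{-2/j+o(1)}$$

in case (ii). This exponent is the same for all priors satisfying A3 and all classes satisfying 1a and 1b.

EXAMPLES (continued). In Section 2.1 we may take $M(x)=C(1+|x|)$, and $K(\sigma)=\frac12(|\sigma|^2-1)^2$. So 2a and 2b hold. By (2.1) and (2.2), the two priors considered there attain the two ends of (ii).

In Section 2.2 we may take $M(x)=C|x|^2$. If $\sigma$ projects onto a unit vector $e$, both $K(\sigma)$ and $\operatorname{dist}(\sigma,T)^2$ are comparable to the squared distance from $e$ to the top eigenspace. Thus 2a and 2b hold, and the announced rates follow.

PROOF OF THEOREM 6.1. Put $S_n=F_n+nK$. This is a sum of independent centered functions that vanish at $\theta$ and have Lipschitz constants $M(X_i)+QM$. By 2a, we have $\sum_iM(X_i)\le Cn$ outside an event of exponentially small probability.

For (i), (8.2) and (8.3) give $n\,\pi_nK\le2\|S_n\|_\Theta+k\log n+C$. For each $\eta>0$, Bernstein's inequality on a fixed finite net gives $P(\|S_n\|_\Theta>\eta n)\le Ce^{-cn}$. Since $K$ is continuous and vanishes only at $\theta$, the variance $V_n$ is small whenever $\pi_nK$ is small. This proves (i).

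The lower bound in (ii) is Corollary 5.1(i). By Proposition 3.1, it remains to bound $P(V_n\ge\varepsilon)$ from above, for any fixed $\varepsilon>0$. Put $\eta=\sqrt\varepsilon/2$.

STEP 1. *Wide caps are unlikely.* We claim that, for large $n$ and all $t\ge\log n$,

$$(6.1)\qquad P(\operatorname{diam}\operatorname{Cap}(F_n,t)\ge\eta)\le Ct^jn^{-j/2}.$$

By Lemma 8.1, the restriction of $F_n$ to $T$ belongs to $W$ almost surely. By Lemma 8.2, it therefore suffices to bound the probability that $\operatorname{Cap}(F_n,t)$ fills one fixed $j$-gauge $(g,b,\delta)$.

Apply Lemma 8.5 to $g$, with $r=j$. Work on the intersection of $G_0$ with the event in part (d) for $\zeta=\lambda\delta/2$. Its complement has probability $O(n^{-k})$. If $\operatorname{Cap}(L_z,t)$ and $\operatorname{Cap}(L_{z'},t)$ both fill the gauge, Lemma 8.3 gives

$$\lambda\delta|z'-z|\le t+\tfrac12\lambda\delta|z'-z|+C\log n.$$

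So at most $Ct^j$ points $z$ have this property. Each has conditional probability at most $Cn^{-j/2}$, and (6.1) follows.

STEP 2. *A large variance produces a wide cap.* Take a $1/n$-net of $\Theta$ with $O(n^k)$ points, and apply Bernstein's inequality to every pair of its points. Using also the bound on $\sum_iM(X_i)$, we see that with probability $1-O(n^{-k})$ the function $F_n$ is $Cn$-Lipschitz and

$$|S_n(\sigma)-S_n(\tau)|\le C\sqrt{n\log n}\,|\sigma-\tau|+C\qquad(\sigma,\tau\in\Theta).$$

We work on this event. If $\hat\sigma$ is a point of $T$ nearest to $\sigma$, then 2b gives

$$(6.2)\qquad F_n(\sigma)\le F_n(\hat\sigma)-\tfrac12c_0n|\sigma-\hat\sigma|^2+C\log n.$$

Let $\Xi=\{\sigma:F_n(\sigma)\ge\max_TF_n-(k+1)\log n\}$. By (8.3), $\pi_n(\Xi^c)\le C/n$, so that $V_n\le(\operatorname{diam}\Xi)^2+C/n$. By (6.2), there is $C_0\ge1$ such that every $\sigma\in\Xi$ satisfies

$$|\sigma-\hat\sigma|\le C\sqrt{(\log n)/n},\qquad\hat\sigma\in\operatorname{Cap}(F_n,C_0\log n).$$

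For large $n$, the inequality $V_n\ge\varepsilon$ thus implies $\operatorname{diam}\operatorname{Cap}(F_n,C_0\log n)\ge\eta$.

STEP 3. *Removing one logarithm.* Let $n'=\lceil(\log n)^2\rceil$. Divide the sample into blocks 0, 1 and 2, of sizes $n-2n'$, $n'$ and $n'$, and write $F_n=F^0+F^1+F^2$ accordingly. Put $\Gamma_a=\|F^a\|_T$ for $a=1,2$. The summands are centered on $T$, so (8.1) gives $E\Gamma_1^j\le C(\log n)^j$.

If $\Gamma_2\le\Gamma_1$, then $\operatorname{Cap}(F_n,t)\subset\operatorname{Cap}(F^0,t+4\Gamma_1)$ for all $t$. Define the event

$$A=\{\operatorname{diam}\operatorname{Cap}(F^0,C_0\log n+4\Gamma_1)\ge\eta\}.$$

By the symmetry of blocks 1 and 2, and by Step 2,

$$P(V_n\ge\varepsilon)\le2P(V_n\ge\varepsilon,\ \Gamma_2\le\Gamma_1)\le2P(\{V_n\ge\varepsilon\}\cap A)+Cn^{-k}.$$

The event $A$ depends only on blocks 0 and 1. Condition on these blocks, and regard their posterior as a prior for block 2. Lemma 8.6 gives

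$$P(\{V_n\ge\varepsilon\}\cap A)\le CP(A)/\log n.$$

Next condition on block 1 and apply (6.1) to block 0. We obtain

$$P(A)\le Cn^{-j/2}E(C_0\log n+4\Gamma_1)^j\le C(\log n)^jn^{-j/2}.$$

The last three displays prove (ii). □

**7. Discussion.** An exact tie between best fits may seem exceptional. It nevertheless limits every guarantee that is uniform in the law of the data. Suppose that $T$ has more than one point, and let

$$Q_n=(1-1/n)Q+n^{-1}h_\theta\,\mu.$$

This law is within $1/n$ of $Q$ in total variation, and $\theta$ is its only best fit. For $n\ge2$ we have $Q_n^{\otimes n}\ge\frac14Q^{\otimes n}$. Hence Corollary 5.1 holds for a sample of size $n$ from $Q_n$, with $c$ divided by four. No better order can therefore hold uniformly over the laws near $Q$ that have a unique best fit.

Condition 2b cannot be dropped from Theorem 6.1(ii). Let $j\ge2$, and fit $N(\sigma,I_{j+1})$ to standard normal data. Let $\Theta$ consist of the sphere $T=\mathbb S^{j-1}\times\{0\}$ and the two arcs

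$$\sigma_\pm(t)=\bigl(\pm\sqrt{1-t^2+2t^4},0,\ldots,0,t\bigr),\qquad0\le t\le1/2.$$

Give each piece prior mass $1/3$, uniformly on the sphere and uniformly in $t$ on the arcs. The index is $j$, and $K(\sigma_\pm(t))=t^4$.

Let $(S,Y)\in\mathbb R^j\times\mathbb R$ be the sum of the observations. Suppose that $|S_1|\le1$, $|S|\le n^{1/3}/8$ and $Y\ge\sqrt n$. Up to a common constant, the log-likelihood is at most $n^{1/3}/8$ on the sphere, and is within 1 of $Yt-nt^4$ on either arc. For $\frac14\le n^{1/6}t\le\frac12$, we have $Yt-nt^4\ge3n^{1/3}/16$. So the arcs receive nearly all the posterior mass, in comparable shares. For small $\varepsilon$, it follows that

$$P(V_n\ge\varepsilon)\ge cn^{-j/2+(j-1)/3}.$$

Two questions are left open. We have not determined the possible exponents when 2b fails, beyond the fact that the failure probability lies between $cn^{-j/2}$ and $Cn^{-1/2}$ (Corollary 5.1 and Lemma 8.6). Also, the prior that attains the logarithm in (2.2) has atoms. We have not decided whether the logarithm is needed for smooth positive prior densities.

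**8. Auxiliary results.**

8.1. *Geometry of the best fits.* We use two standard facts about compact convex sets. A continuous affine function attains its maximum at an extreme point (Bauer's principle). The extreme points of the closed convex hull of a compact set belong to that set (Milman's theorem).

LEMMA 8.1. *Every $f_\tau$, $\tau\in T$, is an extreme point of $\mathcal C$. Moreover, for $Q$-almost every $x$, the function $\tau\mapsto f_\tau(x)$ belongs to $W$.*

PROOF. Suppose that $f_\xi=f_\tau$. By A2 and Jensen's inequality, $\mu$-almost everywhere,

$$h_\tau=\exp\int\log h_\sigma\,\xi(d\sigma)\le\int h_\sigma\,\xi(d\sigma).$$

Both sides integrate to one, so equality holds. By strict convexity and Fubini's theorem, $h_\sigma=h_\tau$ almost everywhere for $\xi$-almost every $\sigma$. Hence $\xi$ is the point mass at $\tau$, which proves the first assertion.

The pairs $(\xi,\xi')$ with $f_\xi=f_{\xi'}$ have a countable subset that is dense for weak convergence. Outside one null set of $x$, we have $\int f_\tau(x)\,(\xi-\xi')(d\tau)=0$ for all pairs in that subset. By continuity, the same holds for all pairs. □

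The first paragraph of the next proof is the argument of Dubins (1962) on extreme points of sections.

LEMMA 8.2. *Suppose that $T$ has more than one point, allowing for the moment $j=\infty$. Let $i\le j$ be a positive integer and let $\eta>0$. There are finitely many $i$-gauges such that every cap of diameter at least $\eta$ fills one of them.*

PROOF. We first show that $g(D)$ is convex whenever $D=\{\tau\in T:F(\tau)\ge a\}$ is a cap, $g\in W_0^r$ and $r<j$. Let $b$ be in the convex hull of $g(D)$. The maximum of $F$ on $\Sigma=\{y\in\mathcal C:g(y)=b\}$ is at least $a$, and is attained at an extreme point $y$ of $\Sigma$. Consider the linear space

$$\mathcal V=\{v:y\pm tv\in\mathcal C\text{ for some }t>0\}.$$

Since $y$ is extreme in $\Sigma$, the map $g$ is injective on $\mathcal V$. The smallest face of $\mathcal C$ containing $y$ is $\mathcal C\cap(y+\mathcal V)$, which thus has dimension at most $r<j$. By the definition of $j$, this face is $\{y\}$. Milman's theorem gives $y=f_\tau$ for some $\tau\in T$. Then $\tau\in D$ and $g(\tau)=b$.

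Now let $\mathcal K$ be the closure, in the Hausdorff metric, of the family of caps of diameter at least $\eta$. It is compact. Each $D\in\mathcal K$ has diameter at least $\eta$ and inherits the convexity property just proved.

Suppose that $f(D)$ has finite affine dimension $r<j$. Since $\Psi$ is dense in $L_0^2(Q)$, some $g\in W_0^r$ is injective on the affine hull of $f(D)$. Then $f(D)$ is convex and has more than one point, contrary to Lemma 8.1.

So $f(D)$ has affine dimension at least $i$, and $D$ fills some $i$-gauge $(g,b,2\delta)$. All compact subsets of $T$ close enough to $D$ fill $(g,b,\delta)$. The compactness of $\mathcal K$ completes the proof. □

LEMMA 8.3. *Let $F,F'\in C(T)$. If $\operatorname{Cap}(F,t)$ and $\operatorname{Cap}(F',t)$ both fill $(g,b,\delta)$, then for every $u$,*

$$\delta|u|\le t+\|F'-F-u\cdot g\|_T.$$

PROOF. Choose $\tau\in\operatorname{Cap}(F,t)$ with $u\cdot(g(\tau)-b)\ge\delta|u|$, and $\tau'\in\operatorname{Cap}(F',t)$ with $u\cdot(g(\tau')-b)\le-\delta|u|$. Then

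$$2t\ge[F'(\tau)-F'(\tau')]+[F(\tau')-F(\tau)]\ge2\delta|u|-2\|F'-F-u\cdot g\|_T.\qquad\square$$

LEMMA 8.4. *Suppose that $T$ has more than one point. There are $g_0\in W_0$, $g\in W_0^j$ and $\rho,\delta>0$ with the following property. Let $u\mapsto\nu_u$ be a weakly continuous map from $\{u\in\mathbb R^j:|u|\le\rho\}$ to the probabilities on $\Theta$, such that for all $u$,*

$$\nu_uK\le\delta,\qquad\nu_u(g_0+u\cdot g)\ge\max_T(g_0+u\cdot g)-\delta.$$

*Then $V(\nu_u)\ge\delta$ for some $u$.*

PROOF. The index is finite by Theorem 4.1. Take a face of dimension $j$ and a point $y$ in its relative interior. By Lemma 8.1, $y\notin f(T)$. Choose $g\in W_0^j$ injective on the affine hull of the face, and put $b=g(y)$. Then $b$ is interior to $g(\mathcal C)$, so $T$ fills $(g,b,\delta_0)$ for some $\delta_0>0$.

By the face property and the choice of $g$, the point $y$ is extreme in $\Sigma=\{y'\in\mathcal C:g(y')=b\}$. By Milman's theorem, it is not in the closed convex hull of the compact set $f(T)\cap\Sigma$. Strict separation and the density of $\Psi$ yield $g_0\in W_0$ such that

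$$g_0(\tau)<g_0(y)\qquad\text{for every }\tau\in T\text{ with }g(\tau)=b.$$

If there is no such $\tau$, take $g_0=0$.

There is $\delta\in(0,1]$ such that every probability $\nu$ with

$$\nu K\le\delta,\qquad\nu g=b,\qquad\nu g_0\ge g_0(y)-\delta$$

satisfies $V(\nu)\ge\delta$. Otherwise, letting $\delta\to0$ and passing to a weak limit, we would obtain a point mass at some $\tau\in T$ with $g(\tau)=b$ and $g_0(\tau)\ge g_0(y)$.

Put $\rho=(2\|g_0\|_\Theta+2)/\delta_0$. For $|u|=\rho$, the hypothesis gives

$$u\cdot(\nu_ug-b)\ge\delta_0\rho-2\|g_0\|_\Theta-\delta>0.$$

By Brouwer's theorem, $\nu_ug=b$ for some $u$ in the ball. Since $\max_T(g_0+u\cdot g)\ge g_0(y)+u\cdot b$, we also have $\nu_ug_0\ge g_0(y)-\delta$ for this $u$. Hence $V(\nu_u)\ge\delta$. □

8.2. *Probabilistic tools.* Let $q\ge2$, and let $X_i'$ be independent with a law $Q'$ such that $Q'M^q<\infty$. The maximal inequality for Lipschitz parametric classes states that

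$$(8.1)\qquad E\sup_{\sigma\in\Theta}\Bigl|\sum_{i=1}^n\bigl(f_\sigma(X_i')-Q'f_\sigma\bigr)\Bigr|^q\le Cn^{q/2};$$

see van der Vaart and Wellner (1996), Theorems 2.7.11, 2.14.2 and 2.14.5. If $F$ is continuous and $\nu$ is the probability proportional to $e^F\pi$, nonnegativity of relative entropy gives

$$(8.2)\qquad\nu F\ge\log\int e^Fd\pi.$$

If $H$ is $Cn$-Lipschitz, then A3, applied to a ball of radius $1/n$, gives

$$(8.3)\qquad\log\int e^Hd\pi\ge\max_TH-k\log n-C'.$$

The next lemma represents the likelihood as a random field on a lattice, read at a binomial point. Extracting Bernoulli variables from a general law is a classical device; see Aizenman, Germinet, Klein and Warzel (2009).

LEMMA 8.5. *Let $g\in W_0^r$. There are $\lambda,\beta>0$ such that, for every $n$, one can construct a $\sigma$-field $\mathcal E$, an $\mathcal E$-measurable set $\mathcal Z\subset\mathbb Z^r\cap\{|z|\le n\}$, $\mathcal E$-measurable functions $L_z\in C(\Theta)$ for $z\in\mathcal Z$, and a random point $Z\in\mathcal Z$. The function $L_Z$ has the law of $F_n$, and the following hold.*

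(a) *If $|z'-z|=1$, then $L_{z'}-L_z$ is $2\beta$-Lipschitz.*

(b) *There is $G_0\in\mathcal E$, with $P(G_0^c)\le Ce^{-cn}$, on which $P(Z=z\mid\mathcal E)\le Cn^{-r/2}$ for all $z$. For each fixed $R$ and all large $n$, on $G_0$ every lattice point with $|z|\le R\sqrt n$ lies in $\mathcal Z$ and has $P(Z=z\mid\mathcal E)\ge c_Rn^{-r/2}$.*

(c) *$\max_{z\in\mathcal Z}\|L_z+nK-\lambda z\cdot g\|_\Theta=O_P(\sqrt n)$.*

(d) *For each $\zeta>0$ there is $C$ such that, with probability $1-O(n^{-k})$,*

$$\|L_{z'}-L_z-\lambda(z'-z)\cdot g\|_\Theta\le\zeta|z'-z|+C\log n\qquad\text{for all }z,z'\in\mathcal Z.$$

PROOF. Write $g_a(\sigma)=Q(\psi_af_\sigma)$. Choose $\beta>0$ so that $B=\{M\le\beta\}$ has probability $p>0$ and every $\psi_a$ vanishes outside $B$. Choose $\lambda>0$ so that $\lambda|\psi_a|\le2$ for all $a$. The measures

$$Q_a^\pm=(p^{-1}\mathbf 1_B\pm\lambda\psi_a/2)\,Q$$

are probabilities carried by $B$, and $(Q_a^+-Q_a^-)f_\sigma=\lambda g_a(\sigma)$. For a probability $Q_*\le2Q$, we have

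$$(8.4)\qquad Q=(1-p/2)Q_*+\frac p{4r}\sum_{a=1}^r(Q_a^++Q_a^-).$$

For each of these $2r+1$ laws, take an independent i.i.d. sequence, which we call a stack. Independently of the stacks, let $(N_*,N_1,\ldots,N_r)$ be multinomial with $n$ trials and probabilities $1-p/2,\,p/(2r),\ldots,p/(2r)$. Let $\mathcal E$ be generated by the stacks and these counts. Given $\mathcal E$, let $N_a^+$ be independent Binomial$(N_a,1/2)$ variables, and put $Z_a=N_a^+-\lfloor N_a/2\rfloor$. Let $\mathcal Z$ be the set of possible values of $Z$ given $\mathcal E$.

Define $L_z(\sigma)$ as the sum of $f_\sigma$ over the first $N_*$ terms of the $Q_*$ stack, the first $\lfloor N_a/2\rfloor+z_a$ terms of each $Q_a^+$ stack, and the first $\lceil N_a/2\rceil-z_a$ terms of each $Q_a^-$ stack. By (8.4), the terms used in $L_Z$ form, up to their order, a sample from $Q$.

Part (a) holds because a unit step exchanges one point of $B$ for another. For (b), let $G_0=\{\min_aN_a\ge pn/(4r)\}$, and use Hoeffding's inequality and Stirling's formula.

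For (c), replace every stack term in $L_z$ by its mean. The error is at most the sum, over the stacks, of the largest norm of a centered partial sum of length at most $n$. This is $O_P(\sqrt n)$, by (8.1) and Doob's inequality. By (8.4), the function that remains differs from $-nK+\lambda z\cdot g$ by at most $C(1+\sum_a|N_a-EN_a|)=O_P(\sqrt n)$.

The function in (d) is a signed sum of $2r$ centered segments of the stacks carried by $B$, each of length at most $|z'-z|$. Put $\zeta'=\zeta/(2r)$ and fix a finite net of $\Theta$ with mesh $\zeta'/(4\beta)$. A centered segment of length $\ell$ is $2\beta\ell$-Lipschitz and has bounded terms. By Hoeffding's inequality on the net, its norm exceeds $\zeta'\ell+x$ with probability at most

$$C\exp\{-c(\zeta'\ell/2+x)^2/\ell\}\le Ce^{-2c\zeta'x}.$$

Take $x$ to be a large multiple of $\log n$, and sum over the at most $2rn^2$ segments. □

The last lemma uses the relation between the generalization error of a Gibbs measure and symmetrized relative entropy; compare Aminian, Bu, Toni, Rodrigues and Wornell (2021).

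LEMMA 8.6. *For every $\varepsilon>0$ there is $C$ such that $P(V_n\ge\varepsilon)\le Cn^{-1/2}$ for all $n\ge1$ and all priors on $\Theta$, whether or not they satisfy* A3.

PROOF. Let $X$ and $X'$ be two further independent observations. Let $\nu$ and $\nu'$ be the updates of $\pi_n$ by $X$ and by $X'$, and put $\phi(\sigma)=f_\sigma(X)-f_\sigma(X')$. The measure $\nu$ is independent of $X'$ and is symmetric in $X_1,\ldots,X_n,X$. Hence (8.1) gives

$$E\,\nu\phi=E\int\bigl(f_\sigma(X)-Qf_\sigma\bigr)\nu(d\sigma)\le Cn^{-1/2}.$$

Exchanging $X$ and $X'$ shows that $E\,\nu'\phi=-E\,\nu\phi$.

For $0\le t\le1$, let $\nu_t$ be the probability proportional to $e^{t\phi}\nu'$. Then $\nu_t\ge w\pi_n$, where $w=e^{-\Delta(M(X)+M(X'))}$. Therefore

$$\nu\phi-\nu'\phi=\int_0^1\operatorname{Var}_{\nu_t}(\phi)\,dt\ge w\operatorname{Var}_{\pi_n}(\phi).$$

Put $\chi(\sigma,\tau)=E[w(\phi(\sigma)-\phi(\tau))^2]$. Taking expectations, we obtain

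$$E\iint\chi(\sigma,\tau)\,\pi_n(d\sigma)\pi_n(d\tau)\le Cn^{-1/2}.$$

The function $\chi$ is continuous. It is positive off the diagonal, because by A2 the difference $f_\sigma-f_\tau$ is not almost surely constant when $\sigma\ne\tau$. If $V_n\ge\varepsilon$, the set $\{|\sigma-\tau|^2\ge\varepsilon\}$ has $\pi_n\otimes\pi_n$ mass at least $\varepsilon/\Delta^2$. The double integral is then bounded below by a positive constant that does not depend on the prior. Markov's inequality completes the proof. □

8.3. *Proof of Proposition* 3.1. Write $m=d_0^n\in O$. Each loss is nonnegative and vanishes on the diagonal, so $D_{01}l(\sigma,\sigma)=0$. Expand $D_{01}l(\sigma,m)$ around $\sigma=m$. The linear term has posterior mean zero, so 1a gives $|\nabla l^n(m)|\le CV_n$. The bounds on the Hessian then yield

$$|d_l^n-m|\le CV_n,\qquad l^n(m)-l^n(d_l^n)\le CV_n^2,\qquad0\le l^n(m)\le\kappa V_n/2.$$

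These are the upper bounds.

For the lower bounds, choose $i$ with $\operatorname{Var}_{\pi_n}(\sigma_i)\ge V_n/k$ and take $l=(1+\gamma\sigma_i)l_0$. Then

$$d_l^n-m=\frac{\gamma\operatorname{Cov}_{\pi_n}(\sigma_i,\sigma)}{1+\gamma m_i},\qquad l^n(m)-l^n(d_l^n)=\tfrac12(1+\gamma m_i)|d_l^n-m|^2.$$

By 1a, $1+\gamma m_i\in[1/\kappa,\kappa]$, which gives the bounds for $\operatorname{dia}_n$ and $\operatorname{reg}_n$. Finally, comparing $l_0$ with $(1+\gamma)l_0$ gives $\operatorname{ran}_n\ge\gamma V_n/2$. □
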